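# Rescaling Pseudo-monotone Operators to Monotone Ones: Convex Polygons and Generic Failure from Dimension Three

Claude

*Autonomous unpublished manuscript*

**Abstract.** A standard pseudo-monotone test problem for Tseng's algorithm is obtained by multiplying a monotone operator by a positive function. We ask how much of the pseudo-monotone class this construction reaches. For a finite set $X$, we prove that every continuous pseudo-monotone operator on $\operatorname{conv}X$ can be rescaled to be monotone on $X$ if and only if $X$ is collinear or lies on the boundary of a convex polygon. On a convex body in $\mathbb R^d$, the rescaled monotone operators are nowhere dense among the continuous pseudo-monotone operators, in the uniform norm, if and only if $d\ge3$. For $d\geq 3$ we also construct Lipschitz pseudo-monotone operators for which rescaling fails on some four points of every ball. Finally, explicit planar examples show that rescalability cannot be tested on sets of bounded size, and that Tseng's algorithm with extrapolation from the past has convergent runs which no rescaled monotone problem reproduces.

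2020 *Mathematics Subject Classification.* 47H05, 47J20, 52A10, 65K15.

*Key words and phrases.* variational inequalities, pseudo-monotonicity, positive rescaling, extrapolation from the past.

## 1. Introduction

Let $C$ be a nonempty closed convex subset of a real Hilbert space $\mathscr H$. The *variational inequality* $\mathrm{VI}(F,C)$ is the problem

$$\text{find } x^*\in C \text{ such that } \langle F(x^*),x-x^*\rangle\ge0,\quad\forall\,x\in C. \tag{1.1}$$

Many methods designed for monotone $F$ also converge for pseudo-monotone $F$. Boţ, Csetnek and Vuong [4] proved this for Tseng's forward-backward-forward method [16]. Tongnoi [15] treated its version with extrapolation from the past (FBF-EP),

$$y_n=P_C(x_n-\lambda_nF(y_{n-1})),\qquad x_{n+1}=y_n+\lambda_n(F(y_{n-1})-F(y_n)). \tag{1.2}$$

By [15, Theorem 3.1], the sequence $(x_n)$ converges weakly to a solution, if one exists, provided that $0<\liminf\lambda_n\le\limsup\lambda_n<1/(2L)$ and

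**(H)** $F$ is pseudo-monotone on $\mathscr H$, $L$-Lipschitz and sequentially weak-to-weak continuous.

The non-monotone operator tested in [15, Example 4.1], following [4], is

$$F(x)=(e^{-\|x\|^2}+\alpha)(Mx+p), \tag{1.3}$$

with $\alpha>0$ and $M$ positive definite. It has the form $gG$ with $g>0$ and $G$ monotone, so it has the same solutions as the monotone problem $\mathrm{VI}(G,C)$. This raises the question studied here: *is a pseudo-monotone operator always a rescaled monotone operator, at least approximately, or at least on the finitely many points that an algorithm has visited?*

Earlier results might suggest a positive answer. Bianchi, Hadjisavvas and Schaible [3] showed that if $F$ and $-F$ are both pseudo-monotone on $\mathbb R^d$, then $F$ is a positive multiple of an affine map with skew linear part. For gradients, the related question is whether a quasi-convex function can be convexified. This can fail, as de Finetti [7] and Fenchel [9] observed. However, the failure cannot be detected from finite data (Afriat [1]) and disappears after approximation (Kannai [13]). De Pascale and Pegon [8] recently generalized Afriat's theorem by integrating cyclically quasi-monotone operators, a class which excludes rotation.

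Without a cyclic assumption, pseudo-monotone operators were studied up to positive multiples by Hadjisavvas [10]. Rescalability of finite data appears in John's work [12] as monotone transformability. To our knowledge, it has not been determined on which finite sets a continuous pseudo-monotone operator must be rescalable, or how large the rescalable class is.

Theorem 3.1 identifies these finite sets. In particular, three points never prevent rescaling, whereas four points can, even under (H). Theorem 3.3 describes the uniform closure of the rescalable class on a convex body and shows that it has empty interior exactly when $d\ge3$. Theorem 3.7 shows that, for $d\ge3$, a uniformly small change of (1.3) with almost the same Lipschitz constant destroys rescalability in every ball. The final section gives explicit operators and applies them to (1.2).

**Open Question.** Which finite families $(x_i,v_i)$ can be interpolated by a continuous pseudo-monotone operator on $\operatorname{conv}\{x_i\}$? By Theorem 3.1 and Remark 3.8(i), rescalability is not necessary and pairwise pseudo-monotonicity is not sufficient.

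## 2. Preliminaries

Throughout, *smooth* means $C^\infty$, and a *convex body* is a compact convex set with nonempty interior. On $\mathbb R^d$, $d\ge2$, we put $Jx=(-x_2,x_1,0,\dots,0)$. In the plane, $\langle Jx,y\rangle=\det(x,y)$.

**Definition 2.1.** Let $X\subseteq\mathscr H$. An operator $F\colon X\to\mathscr H$ is

(a) *monotone* on $X$ if $\langle F(y)-F(x),y-x\rangle\ge0$ for all $x,y\in X$;

(b) *pseudo-monotone* on $X$ if $\langle F(x),y-x\rangle\ge0$ implies $\langle F(y),y-x\rangle\ge0$ for all $x,y\in X$;

(c) *rescalable* on $X$ if $wF$ is monotone on $X$ for some function $w\colon X\to(0,\infty)$.

No regularity is required of $w$. Clearly (a) implies (c), and (c) implies (b).

Let $F$ be pseudo-monotone, and write $x\prec y$ if $\langle F(x),y-x\rangle>0$. Exchanging $x$ and $y$ in (b) gives

$$x\prec y\quad\Longrightarrow\quad\langle F(y),y-x\rangle>0. \tag{2.1}$$

Thus $x\prec y$ excludes $y\prec x$. For $x\prec y$ we define

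$$R(x,y)=\frac{\langle F(x),y-x\rangle}{\langle F(y),y-x\rangle}>0 .$$

**Definition 2.2.** An *ascending cycle* is a list of distinct points with $p_1\prec p_2\prec\dots\prec p_k\prec p_1$. Its *gain* is $\Pi=\prod_{i=1}^kR(p_i,p_{i+1})$, with indices read modulo $k$. The cycle is an *obstruction* if $\Pi>1$.

An obstruction is described by finitely many strict inequalities, so it survives uniformly small changes of $F$. The next lemma is the classical longest-path construction of a potential; compare [1, 12].

**Lemma 2.3.** *A pseudo-monotone operator is rescalable on a finite set $X$ if and only if it has no obstruction in $X$.*

*Proof.* Monotonicity of $wF$ on a pair $\{x,y\}$ means

$$w(y)\langle F(y),y-x\rangle\ge w(x)\langle F(x),y-x\rangle .$$

This is automatic if neither $x\prec y$ nor $y\prec x$. If $x\prec y$, it says that $w(y)\ge R(x,y)w(x)$. Multiplying these inequalities around a cycle gives $\Pi\le1$.

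Conversely, suppose that there is no obstruction. Let $w(y)$ be the supremum of the products of $R$ along chains $x_0\prec\dots\prec x_j=y$ in $X$, the empty product being $1$. Deleting a cycle from a chain does not decrease its product, so $1\le w(y)<\infty$. Extending a chain by one step gives $w(y)\ge R(x,y)w(x)$ whenever $x\prec y$. □

For a bounded linear map $T$ between Hilbert spaces, the *pullback* of $F$ under $x\mapsto x'=Tx+b$ is the operator $x\mapsto T^*F(x')$. Since

$$\langle T^*F(x'),y-x\rangle=\langle F(x'),y'-x'\rangle ,$$

pullbacks preserve pseudo-monotonicity. Moreover, a list of points mapped term by term onto an obstruction for $F$ is an obstruction for the pullback.

**Definition 2.4.** A smooth operator $F\colon\mathbb R^d\to\mathbb R^d$ is *regular* if

$$u\ne0,\quad\langle F(x),u\rangle=0\quad\Longrightarrow\quad\langle DF(x)u,u\rangle>0. \tag{2.2}$$

Regular operators are pseudo-monotone (see [14]), because $t\mapsto\langle F(x+tu),u\rangle$ has positive derivative at each of its zeros. Regularity is preserved by invertible pullbacks and by smooth positive factors; in particular, (1.3) is regular. For $x$ in a compact set, (2.2) is stable under $C^1$-small perturbations.

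We use two classical theorems.

**Theorem 2.5.** [11] *If $K\subset\mathbb R^d$ is nonempty, compact and convex and $F\colon K\to\mathbb R^d$ is continuous, then $\mathrm{VI}(F,K)$ has a solution.*

**Theorem 2.6.** ([6]; see also [2, Chapter 21]) *Every monotone operator on a finite subset of $\mathbb R^d$ extends to a bounded monotone operator on $\mathbb R^d$.*

Such an extension is measurable, since monotone operators on $\mathbb R^d$ are continuous almost everywhere.

Finally, consider a closed polygon $p_1,\dots,p_k$ in $\mathbb R^2$ with $\Delta_i:=\det(p_i,p_{i+1})>0$ for all $i$. Put $e_i=p_{i+1}-p_i$. Since $\det(p_i,e_i)=\Delta_i$ and $\det(p_i,e_{i-1})=\Delta_{i-1}$, there are real numbers $\kappa_i$ with

$$\frac{e_{i-1}}{\Delta_{i-1}}-\frac{e_i}{\Delta_i}=\kappa_ip_i. \tag{2.3}$$

If the polygon is an ascending cycle, grouping the factors of its gain by vertices gives

$$\Pi=\prod_{i=1}^k\frac{\langle F(p_i),e_i/\Delta_i\rangle}{\langle F(p_i),e_{i-1}/\Delta_{i-1}\rangle}. \tag{2.4}$$

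## 3. Main results

We first determine the finite sets on which rescaling is always possible.

**Theorem 3.1.** *For a nonempty finite set $X\subset\mathscr H$, the following statements are equivalent:*

(i) *every continuous pseudo-monotone operator on $\operatorname{conv}X$ is rescalable on $X$;*

(ii) *every smooth operator satisfying* (H) *for some $L$ is rescalable on $X$;*

(iii) *$X$ is collinear or lies on the boundary of a convex polygon in some affine plane.*

**The idea of the proof.** For the rotation $J$, every ascending cycle has gain $1$. By (2.3) and (2.4), adding an outward radial component lowers the gain at a convex vertex and raises it at a reflex vertex. A reflex vertex therefore allows us to construct an obstruction. Under (iii), we show that every ascending cycle circles a solution and has no reflex vertex.

This distinction was suggested by the work of Connelly, Demaine and Rote [5] on unfolding polygons, whose expansive infinitesimal motions are monotone operators on the vertex set. We do not use their results.

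We separate the construction, since it will be needed again.

**Lemma 3.2.** *Let $d\ge2$. Suppose that $p_1,\dots,p_k\in\mathbb R^2\times\{0\}$ have distinct polar angles, that all $\Delta_i>0$, and that $\kappa_1<0$. There are a smooth compactly supported $V\colon\mathbb R^d\to\mathbb R^d$ and $\gamma>0$ with the following property. For $c\in\ker J$ with $\|c\|\le\gamma$ and all sufficiently small $\delta>0$, the operator*

$$\Phi_\delta(x)=c+Jx+\delta(x+V(x))$$

*is regular and has $p_1,\dots,p_k$ as an obstruction.*

*Proof.* Choose $\ell>0$ so large that

$$\sigma:=-\sum_{i=1}^k\kappa_i\|p_i\|^2-\ell\kappa_1\|p_1\|^2>0 .$$

Use cylindrical coordinates $(r,\theta,z)$, where $z\in\mathbb R^{d-2}$, and let $\nu=(\cos\theta,\sin\theta,0)$. Put $V=\beta(\theta)\varphi(r)\psi(z)\nu$, with smooth factors chosen as follows:

- $0\le\beta\le1$ is $2\pi$-periodic, equals $1$ at the angle of $p_1$, and vanishes at the angles of the other vertices;
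- $\varphi\ge0$ has compact support in $(0,\infty)$, with $\varphi(\|p_1\|)=\ell\|p_1\|$ and $\varphi'\ge-1/4$;
- $0\le\psi\le1$ has compact support, with $\psi(0)=1$ and $\|\nabla\psi\|\max\varphi\le1/2$.

The derivative bounds hold if $\varphi$ and $\psi$ decay slowly enough. For $d=2$ we take $\psi=1$.

Suppose that $r>0$ and $\langle Jx,u\rangle=0$. Then $u=s\nu+\zeta$ with $\zeta\in\ker J$, and the derivative of $\theta$ in the direction $u$ vanishes. Hence

$$\langle DV(x)u,u\rangle=\beta\big(\varphi'\psi s^2+\varphi s\langle\nabla\psi,\zeta\rangle\big)\ge-\tfrac14s^2-\tfrac12|s|\|\zeta\|\ge-\tfrac12\|u\|^2 .$$

Consequently $\langle Jx,u\rangle$ does not vanish on the compact set

$$\Sigma=\{(x,u):\|u\|=1,\ \langle DV(x)u,u\rangle\le-1\}.$$

Choose $\gamma>0$ with $|\langle Jx,u\rangle|\ge2\gamma$ on $\Sigma$. For $\|c\|\le\gamma$ and small $\delta$, we then have $\langle\Phi_\delta(x),u\rangle\ne0$ on $\Sigma$. For a unit vector $u$ with $(x,u)\notin\Sigma$,

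$$\langle D\Phi_\delta(x)u,u\rangle=\delta\big(1+\langle DV(x)u,u\rangle\big)>0 .$$

Thus $\Phi_\delta$ is regular.

The vector $c$ is orthogonal to all the edges, so every numerator and denominator in (2.4) equals $1$ at $\delta=0$. The polygon is therefore ascending for small $\delta$, and (2.3) gives

$$\Pi=1-\delta\sum_{i=1}^k\kappa_i\langle p_i+V(p_i),p_i\rangle+O(\delta^2)=1+\sigma\delta+O(\delta^2)>1.\qquad\square$$

*Proof of Theorem 3.1.* The implication (i)⇒(ii) is immediate.

(ii)⇒(iii). Suppose that (iii) fails. Then some continuous affine map $\mathscr H\to\mathbb R^2$ sends a subset of $X$ bijectively onto a set $Y$ which has a point $p_1$ in the interior of $\operatorname{conv}Y$. Indeed, if $X$ is planar, we project onto its plane. Otherwise, we send four affinely independent points of $X$ to the vertices and the centroid of a triangle.

Place the origin in the interior of $\operatorname{conv}Y$, off all lines through two points of $Y$. List $p_1$ and the extreme points of $\operatorname{conv}Y$ by increasing polar angle. Then all $\Delta_i>0$. The neighbours $p_k,p_2$ of $p_1$ span a side of $\operatorname{conv}Y$, whose outer normal $n$ satisfies

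$$\langle n,p_k\rangle=\langle n,p_2\rangle>\langle n,p_1\rangle>0 .$$

Pairing (2.3) with $n$ gives $\kappa_1<0$.

Lemma 3.2, with $d=2$ and $c=0$, yields a regular Lipschitz operator with an obstruction in $Y$. Its pullback to $\mathscr H$ is smooth, Lipschitz and pseudo-monotone. It is sequentially weak-to-weak continuous because it depends on only two coordinates. It has an obstruction in $X$, so (ii) fails by Lemma 2.3.

(iii)⇒(i). Let $p_1,\dots,p_k$ be an ascending cycle in $X$, with convex hull $K$. We must prove that $\Pi\le1$. By (2.1),

$$\langle F(p_i),p_{i-1}-p_i\rangle<0<\langle F(p_i),p_{i+1}-p_i\rangle. \tag{3.1}$$

If $K$ were a segment, this would fail at an endpoint. Hence $K$ is a polygon, and all $p_i$ lie on $\partial K$. Projecting the values of $F$ onto its plane, we may work in $\mathbb R^2$.

For distinct $a,b\in\partial K$, let $(a,b)$ denote the open counterclockwise arc from $a$ to $b$. For a vertex $p$ of the cycle, put

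$$I_p=\{y\in\partial K:p\prec y\}.$$

By (3.1), the line $p+F(p)^\perp$ meets the interior of $K$. Thus $I_p$ is an open arc with two distinct endpoints, one of which is $p$. Call $p$ *forward* if this arc starts at $p$, and *backward* if it ends at $p$.

We claim that all vertices have the same type. Otherwise, some $a=p_i$ is forward and $b=p_{i+1}$ is backward. Since $b\in I_a$ and $a\notin I_b$, we have $I_b\subseteq(a,b)\subseteq I_a$. The next vertex $c=p_{i+2}$ therefore satisfies

$$c\in I_a\cap I_b\cap(a,b),\qquad a\text{ forward},\quad b\text{ backward}. \tag{3.2}$$

Whenever three vertices satisfy (3.2), neither $a$ nor $b$ belongs to $I_c$. If $c$ is forward, then $I_c\subseteq(c,b)\subseteq I_b$, so its successor satisfies (3.2) with the pair $c,b$ in place of $a,b$. If $c$ is backward, then $I_c\subseteq(a,c)\subseteq I_a$, so its successor satisfies (3.2) with the pair $a,c$. By induction, all later vertices lie in $(p_i,p_{i+1})$. This contradicts the return of the cycle to $p_i$ and proves the claim.

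Reversing the orientation of the plane if necessary, assume that all vertices are forward. Let $z$ solve $\mathrm{VI}(F,K)$, as in Theorem 2.5, and move the origin to $z$. Pseudo-monotonicity gives

$$\langle F(p_i),p_i\rangle\ge0,\quad\text{that is,}\quad p_i\not\prec0. \tag{3.3}$$

The arcs $(p_i,p_{i+1}]\subseteq I_{p_i}$ cover $\partial K$, so $0$ is an interior point of $K$.

Each of these arcs subtends an angle smaller than $\pi$ at $0$. Otherwise it would contain a point $-tp_i$ with $t>0$, and $p_i\prec-tp_i$ contradicts (3.3). Hence all $\Delta_i>0$.

An outer normal $n$ to $K$ at $p_i$ satisfies $\langle n,e_{i-1}\rangle\ge0\ge\langle n,e_i\rangle$ and $\langle n,p_i\rangle>0$. Thus $\kappa_i\ge0$. By (2.3) and (3.3), every factor in (2.4) is at most $1$. Lemma 2.3 completes the proof. □

Next, we consider the size of the rescalable class. Fix a convex body $C\subset\mathbb R^d$, and let $\mathcal P$ be the set of continuous pseudo-monotone operators $C\to\mathbb R^d$, with the uniform metric. Let $\mathcal R\subseteq\mathcal P$ consist of those rescalable on $C$, and let $\mathcal O\subseteq\mathcal P$ consist of those having an obstruction.

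**Theorem 3.3.** *With this notation, the following statements hold.*

(i) *$\mathcal O$ is open in $\mathcal P$, and $\mathcal P\setminus\mathcal O$ is the closure of $\mathcal R$ in $\mathcal P$.*

(ii) *If $d\ge3$, then $\mathcal O$ is dense in $\mathcal P$. Hence $\mathcal R$ is nowhere dense.*

(iii) *If $d\le2$, then the closure of $\mathcal R$ contains the nonempty open set of operators in $\mathcal P$ without zeros.*

The three parts rest on the next three lemmas, respectively.

**Lemma 3.4.** *If $F\in\mathcal P\setminus\mathcal O$, then $F$ is a uniform limit on $C$ of regular Lipschitz operators which are rescalable on $\mathbb R^d$.*

*Proof.* Assume that $0\in\operatorname{int}C$. Replacing $F$ by $F(t\,\cdot)$ with $t<1$ close to $1$, we may suppose that $F$ is continuous, pseudo-monotone and without obstructions on a convex body $C'$ containing $C$ in its interior.

Fix $\varepsilon>0$, and choose $0<\eta\le1/6$ with $6\eta\max_C\|F\|\le\varepsilon$. Choose $r>0$ so that the closed $2r$-neighbourhood of $C$ lies in $C'$ and

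$$\|F(x)-F(y)\|\le\eta\varepsilon\quad\text{whenever }\|x-y\|\le2r .$$

Let $X$ be a finite $\eta r$-net of $C'$. By Lemma 2.3 and Theorem 2.6, there is a bounded monotone $G_0\colon\mathbb R^d\to\mathbb R^d$ which is a positive multiple of $F$ at each point of $X$.

Let $x\in C_\varepsilon:=\{y\in C:\|F(y)\|\ge\varepsilon\}$ and $n=F(x)/\|F(x)\|$. We claim that, whenever $\|x'-x\|\le\eta r$, the vector $G_0(x')$ belongs to the open convex cone

$$\Gamma_x=\{v\ne0:\|v/\|v\|-n\|<6\eta\}.$$

Take a unit vector $u$ with $\langle n,u\rangle\ge3\eta$. There is $p\in X$ such that $x'-p=r(u+\xi)$ with $\|\xi\|\le\eta$. Since $\|p-x\|\le2r$,

$$\frac{\langle F(p),x'-p\rangle}{r\|F(x)\|}\ge3\eta-2\eta-\eta^2>0 .$$

Monotonicity gives $\langle G_0(x'),u+\xi\rangle>0$. In particular $G_0(x')\ne0$, as we may take $u=n$. Its direction $m$ satisfies $\langle m,u\rangle>-\eta$ for every such $u$.

If $\|n-m\|\ge6\eta$, the unit vector $u=(n-m)/\|n-m\|$ would satisfy $\langle n,u\rangle=-\langle m,u\rangle\ge3\eta$, a contradiction. This proves the claim.

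Convolve $G_0$ with a smooth probability density supported in the ball of radius $\eta r$, and add $\tau x$ with $\tau>0$. The resulting operator $G$ is smooth, Lipschitz and strongly monotone. By the claim and the compactness of $C_\varepsilon$, we have $G(x)\in\Gamma_x$ on $C_\varepsilon$ if $\tau$ is small.

On $C$, put $g=(\|F\|+\varepsilon)/(\|G\|+\tau')$ with $\tau'>0$. Outside $C_\varepsilon$ we have $\|gG-F\|\le3\varepsilon$. On $C_\varepsilon$, as $\tau'\to0$, the operator $gG$ tends uniformly to $(\|F\|+\varepsilon)G/\|G\|$, which is within $2\varepsilon$ of $F$. Thus $\|gG-F\|\le3\varepsilon$ on $C$ for small $\tau'$.

Finally, approximate $\log g$ uniformly on $C$ by a smooth compactly supported function $h$. Then $e^hG$ is regular, Lipschitz and rescalable, and it can be taken within $4\varepsilon$ of $F$ on $C$. □

The next lemma inserts an obstruction into an arbitrarily small ball. The third dimension lets us place a rotation in a plane orthogonal to the value of $F$.

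**Lemma 3.5.** *Let $d\ge3$, let $F\colon\mathbb R^d\to\mathbb R^d$ be regular and $L$-Lipschitz, let $B$ be an open ball, and let $\varepsilon>0$. There is a regular $(L+\varepsilon)$-Lipschitz operator which equals $F$ outside $B$, is uniformly within $\varepsilon$ of $F$, and has a four-point obstruction in $B$.*

*Proof.* By (2.2), $F$ does not vanish identically on $B$. Choose orthonormal coordinates so that $0\in B$ and $v:=F(0)$ is a positive multiple of the last basis vector. Since $d\ge3$, we have $v\in\ker J$.

By regularity and compactness, there is $0<\mu\le L/3$ such that, for all small $r>0$,

$$\langle DF(x)u,u\rangle\ge\mu\quad\text{if }\|x\|\le r,\ \|u\|=1,\ |\langle v,u\rangle|\le Lr. \tag{3.4}$$

Fix such an $r$ with $2Lr<\varepsilon$ and $\{\|x\|\le r\}\subset B$. Fix $0<\eta\le1$ with $2L\eta<\min\{\mu,\varepsilon\}$.

Using a slowly varying function of $\log t$, choose $q\in(0,1)$ and a smooth nondecreasing function $\chi$ with

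$$\chi=0\text{ on }[0,q],\qquad\chi=1\text{ on }[1,\infty),\qquad t\chi'(t)\le\eta .$$

Put $\chi_1(x)=\chi(\|x\|/r)$ and $\chi_2(x)=\chi(\|x\|/(qr))$.

The quadrilateral $(1,1),(0,3),(-1,-1),(3,0)$ has all $\Delta_i=3$ and $\kappa_1=-1/3$. Apply Lemma 3.2 to it with $c=\gamma v/\|v\|$. Set

$$T=\operatorname{diag}(a,\dots,a,b),\qquad b=\frac{a^2\|v\|}{\mu\gamma}.$$

Take $a$ so large that $T^{-1}$ maps the quadrilateral and the support of $V$ into $\{\|x\|<q^2r\}$. Then

$$\mu a^{-2}T\Phi_\delta(Tx)=v+\mu Jx+\delta U(x), \tag{3.5}$$

where $U$ is smooth, does not depend on $\delta$, and equals $\mu a^{-2}T^2x$ for $\|x\|\ge q^2r$. Define

$$F_\delta=\chi_1F+(1-\chi_1)\big(v+\mu Jx+\mu\chi_2x+\delta U\big).$$

This equals $F$ for $\|x\|\ge r$. We verify (2.2) in the three remaining regions, for small $\delta>0$.

*Inner ball, $\|x\|<q^2r$.* Here $F_\delta$ is the operator (3.5). It satisfies (2.2) and has a four-point obstruction.

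*Middle annulus, $q^2r\le\|x\|\le qr$.* Here

$$DF_\delta=\mu J+\mu\big(\chi_2I+x\nabla\chi_2^{\top}\big)+\delta\mu a^{-2}T^2 .$$

The three terms are skew, positive semidefinite and positive definite, respectively. Hence (2.2) holds.

*Outer annulus, $qr\le\|x\|\le r$.* At $\delta=0$ we have $\|F_0-v\|\le Lr$ and

$$DF_0=\chi_1DF+(1-\chi_1)\mu(J+I)+E,\qquad E=\big(F-v-\mu(J+I)x\big)\nabla\chi_1^{\top}.$$

Here $\|E\|\le2L\eta$. A unit vector $u\perp F_0(x)$ satisfies $|\langle v,u\rangle|\le Lr$, so (3.4) gives

$$\langle DF_0(x)u,u\rangle\ge\mu-2L\eta>0.$$

By compactness, (2.2) persists on this annulus for small $\delta$.

The same formulas give $\|DF_0\|\le3\mu\le L$ for $\|x\|\le qr$, and $\|DF_0\|\le L+2L\eta$ elsewhere. Also $\|F_0-F\|\le2Lr$ everywhere. Since $F_\delta-F_0=\delta(1-\chi_1)U$ tends to zero uniformly together with its derivative, $F_\delta$ has all the required properties for small $\delta>0$. □

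**Lemma 3.6.** *Let $F$ be a continuous pseudo-monotone operator from a convex subset of $\mathbb R^2$ to $\mathbb R^2$. The convex hull of every ascending cycle contains a zero of $F$.*

*Proof.* By (2.1), $F$ has positive inner product with the direction of each edge at every point of that edge. In particular, no segment is traversed in both directions. Subdivide the edges at all vertices and crossings. A shortest directed cycle in the resulting plane graph is a simple closed polygon.

Along this polygon, $F$ makes an acute angle with the tangent. At a corner it does so with both adjacent edge directions, and hence with all directions between them. By the theorem of turning tangents, $F$ has winding number $\pm1$ along the polygon. It therefore vanishes inside. □

*Proof of Theorem 3.3.* Obstructions survive small perturbations, so $\mathcal O$ is open. It is disjoint from $\mathcal R$ by Lemma 2.3. Together with Lemma 3.4, this proves (i).

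For (ii), approximate $F\in\mathcal P\setminus\mathcal O$ by Lemma 3.4, and then apply Lemma 3.5 in a ball contained in $C$.

For (iii), an operator without zeros has no ascending cycle. This follows from (3.1) if $d=1$ and from Lemma 3.6 if $d=2$. Now apply (i). □

Since Lemma 3.5 preserves regularity, it can be iterated.

**Theorem 3.7.** *Let $d\ge3$ and $0<\varepsilon<1$. Let $F_0\colon\mathbb R^d\to\mathbb R^d$ be regular and $L$-Lipschitz, for example the operator* (1.3). *There is an $(L+\varepsilon)$-Lipschitz pseudo-monotone operator $F$ on $\mathbb R^d$ such that*

$$\|F(x)-F_0(x)\|\le\varepsilon\min\{1,\|F_0(x)\|\},\quad\forall\,x\in\mathbb R^d,$$

*and every ball contains four points on which $F$ is not rescalable.*

*Proof.* Let $(B_k)_{k\ge1}$ be a base of open balls. Given $F_{k-1}$, apply Lemma 3.5 in a ball inside $B_k$ on which $\|F_0\|$ is bounded away from zero. With a sufficiently small tolerance, we obtain a regular operator $F_k$ with a four-point obstruction in $B_k$. Its Lipschitz constant has increased by at most $2^{-k}\varepsilon$, and

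$$\|F_k-F_{k-1}\|\le2^{-k}\varepsilon\min\{1,\|F_0\|\}\quad\text{pointwise}.$$

The new obstruction survives all perturbations of some uniform size $\eta_k>0$. At later stages $j>k$, we also require $\sup\|F_j-F_{j-1}\|\le2^{-j}\eta_k$.

The uniform limit $F$ satisfies the stated bounds and retains the strict inequalities defining all these obstructions. Moreover, $F$ and all the $F_k$ have the same zeros as $F_0$.

It remains to prove pseudo-monotonicity. Suppose that $\langle F(x),y-x\rangle\ge0$. If the inequality is strict, or if $F(x)=0$, then $\langle F_k(x),y-x\rangle\ge0$ for large $k$. Passing to the limit gives $\langle F(y),y-x\rangle\ge0$. In the remaining case, apply the strict case to $y+tF(x)$ and let $t\downarrow0$. □

**Remark 3.8.** (i) Pseudo-monotonicity on $X$ alone is not enough in Theorem 3.1(i). For small $\delta>0$, the operator $Jx-\delta x$ is pseudo-monotone on the vertices of an equilateral triangle centred at $0$, and these vertices form an obstruction.

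(ii) The approximating operators in Theorem 3.3 are Lipschitz. The theorem therefore remains true when $\mathcal P$ is replaced by the Lipschitz pseudo-monotone operators on $C$, the class considered in [15, Theorem 3.4].

(iii) The choice of topology matters, since strong monotonicity on $C$ is stable under $C^1$-small perturbations.

(iv) The operator in Theorem 3.7 cannot be regular. Indeed, if $F$ is regular and $v=F(x_0)$, then $DF(x_0)+t\,vv^\top$ has a positive definite symmetric part for large $t$. Hence $e^{t\langle v,x-x_0\rangle}F(x)$ is monotone near $x_0$.

## 4. Explicit examples for pseudo-monotone variational inequalities

In this part we give a family of test operators which, unlike (1.3), are not rescalable. We identify $\mathbb R^2$ with $\mathbb C$.

**Example 4.1.** Let $N\ge7$ be an integer, $a=\pi/N$ and $0<\delta\le1/8$. Define $F(0)=0$ and

$$F(x)=Jx+\varrho(\theta)x,\qquad\varrho(\theta)=\delta(1+a\cos N\theta), \tag{4.1}$$

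where $\theta$ is the polar angle of $x$. We show that $F$ satisfies (H) with $L=2$ and has an obstruction with $2N$ vertices.

We have $\delta/2\le\varrho\le3\delta/2$ and $|\varrho'|\le\pi\delta$. Thus $\|DF\|\le1+\varrho+|\varrho'|<2$ away from the origin, which is the only zero of $F$. In the polar frame,

$$\langle DF(x)u,u\rangle=\varrho\|u\|^2+\varrho'u_ru_\theta .$$

The line $F(x)^\perp$ is spanned by $(u_r,u_\theta)=(1,-\varrho)$, where this form equals $\varrho(1+\varrho^2-\varrho')>0$. Hence $F$ is pseudo-monotone on every line missing the origin. On a line through the origin, $\langle F(tu),u\rangle$ has the sign of $t$. This proves (H).

For $x,y\ne0$, let $\phi\in(-\pi,\pi]$ be the angle from $x$ to $y$. Put $t=\|x\|/\|y\|$, and let $\varrho_x,\varrho_y$ be the corresponding values of $\varrho$. Then

$$\begin{aligned}
A&:=\frac{\langle F(x),y-x\rangle}{\|x\|\|y\|}=\sin\phi+\varrho_x\cos\phi-\varrho_xt,\\
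B&:=\frac{\langle F(y),y-x\rangle}{\|x\|\|y\|}=\sin\phi-\varrho_y\cos\phi+\varrho_y/t.
\end{aligned} \tag{4.2}$$

Consider the star with vertices

$$p_j=(1+(-1)^ja)^{-1/2}e^{\mathrm ija},\qquad j=1,\dots,2N. \tag{4.3}$$

On each of its edges, $\phi=a$ and $\varrho_xt=\varrho_y/t=\delta\sqrt{1-a^2}$. Since $\cos a>\sqrt{1-a^2}$,

$$A>\sin a-\delta a\cos a>0,\qquad A-B=2\delta\big(\cos a-\sqrt{1-a^2}\big)>0. \tag{4.4}$$

Thus $R=A/B>1$ on every edge, and the star is an obstruction.

Although four points can witness non-rescalability, no fixed number of points always does.

**Proposition 4.2.** *Fix $m\ge3$ and $0<\delta\le1/8$. For all sufficiently large $N$, the operator* (4.1) *is rescalable on every set of at most $m$ points.*

*Proof.* Let $x\prec y$, so that $x,y\ne0$ and $A,B>0$. Since $|\varrho_x-\varrho_y|\le a(\varrho_x+\varrho_y)$, (4.2) gives

$$B-A\ge2\sqrt{\varrho_x\varrho_y}-(\varrho_x+\varrho_y)\cos\phi\ge(\varrho_x+\varrho_y)\big(\sqrt{1-a^2}-\cos\phi\big). \tag{4.5}$$

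We first bound $R(x,y)$ from above. Suppose that $A>B$. Then (4.5) gives $0<|\phi|<\arcsin a\le2a<1$. The numbers $\varrho_xt$ and $\varrho_y/t$ have the same product as $\varrho_x$ and $\varrho_y$, and a smaller sum. They therefore lie between $\varrho_x$ and $\varrho_y$. It follows that

$$|B-\sin\phi|\le|\varrho_x-\varrho_y|+\varrho_y(1-\cos\phi)\le4\delta|\phi|\le|\phi|/2 .$$

Since $|\sin\phi|\ge5|\phi|/6$, we obtain $B\ge|\phi|/3$. On the other hand,

$$A-B\le(\sqrt{\varrho_x}-\sqrt{\varrho_y})^2\le\frac{(\pi\delta\phi)^2}{2\delta}\le\tfrac23\phi^2 .$$

Hence $R(x,y)\le1+4a$ whenever $x\prec y$.

Now take an ascending cycle with at most $m$ vertices. By Lemma 3.6, its convex hull contains the origin, so some edge has $|\phi|\ge\pi/m$. For large $N$, (4.5) and $A\le2$ give, on this edge,

$$\frac BA\ge1+\frac\delta2\Big(\sqrt{1-a^2}-\cos\frac\pi m\Big).$$

The gain of the cycle is thus at most

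$$\frac{(1+4a)^m}{1+\frac\delta2\big(\sqrt{1-a^2}-\cos\frac\pi m\big)},$$

which is smaller than $1$ for large $N$. Lemma 2.3 applies. □

Finally, we show that obstructions occur among the points which FBF-EP visits.

**Proposition 4.3.** *Fix $N\ge7$. There is $\varepsilon_0>0$ such that the following holds for $0<\delta,\lambda\le\varepsilon_0$. Apply* (1.2) *to* (4.1) *with $C=\mathbb R^2$, $\lambda_n=\lambda$ and any $y_{-1}=x_0\ne0$. Then $x_n\to0$, and every tail of $(y_n)$ contains an obstruction. Consequently, no tail of $(x_n,y_n)$ is generated by* (1.2) *for a rescalable operator, whatever the closed convex set and the positive stepsizes.*

*Proof.* Assume that $\delta\le1/8$ and $\lambda\le1/16$. By [15, Theorem 3.1 and (3.15)], both $x_n$ and $y_n$ tend to $0$.

In (4.2), the quantity $(A-B)/\delta$ does not depend on $\delta$. By (4.4), $A$ is positive on the edges of the star, uniformly for $0\le\delta\le1/8$. There is therefore $\eta>0$, depending only on $N$, such that any points $p_j'$ with $\|p_j'-p_j\|\le\eta\|p_j\|$ form an obstruction. By homogeneity, the same is true for every dilate of (4.3).

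The iteration reads $y_{n+1}=y_n-2\lambda F(y_n)+\lambda F(y_{n-1})$. Write $F(y_n)=(\mathrm i+\varrho_n)y_n$ and $q_n=y_n/y_{n-1}$. Then

$$q_0=1-\lambda(\mathrm i+\varrho_{-1}),\qquad q_{n+1}=1-2\lambda(\mathrm i+\varrho_n)+\lambda(\mathrm i+\varrho_{n-1})/q_n .$$

Induction gives $|q_n-1|\le8\lambda$, so no $y_n$ vanishes. Substituting this bound back, we obtain $q_n=1-\mathrm i\lambda+O(\lambda(\lambda+\delta))$. Hence

$$y_{n+j}=y_ne^{-\mathrm ij\lambda}\big(1+O(\lambda+\delta)\big),\qquad0\le j\le2\pi/\lambda, \tag{4.6}$$

with absolute implied constants.

Fix $n_0$ and a point $p$ with $0<\|p\|\le\|y_{n_0}\|$. The first $n\ge n_0$ with $\|y_n\|\le\|p\|$ satisfies $\|y_n\|=\|p\|(1+O(\lambda))$. By (4.6), some $y_{n+j}$ lies within $O(\lambda+\delta)\|p\|$ of $p$. For small $\varepsilon_0$, this distance is at most $\eta\|p\|$. Applying this to the vertices of a small dilate of the star gives an obstruction in $\{y_n:n\ge n_0\}$.

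Suppose now that the same tail satisfies (1.2) with a closed convex set $C'$, stepsizes $\lambda_n'>0$ and an operator $gG$, where $g>0$ and $G$ is monotone on $C'$. Writing $N_{C'}$ for the normal cone, we get

$$\lambda F(y_n)=x_n-x_{n+1}\in\lambda_n'g(y_n)\big(G+N_{C'}\big)(y_n).$$

Since $G+N_{C'}$ is monotone, $F$ would be rescalable on that tail. This contradicts Lemma 2.3. □

## References

[1] S. N. Afriat, *The construction of utility functions from expenditure data*, Internat. Econom. Rev. **8** (1967), 67–77.

[2] H. H. Bauschke and P. L. Combettes, *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*, Springer, New York, 2011.

[3] M. Bianchi, N. Hadjisavvas and S. Schaible, *On pseudomonotone maps $T$ for which $-T$ is also pseudomonotone*, J. Convex Anal. **10** (2003), 149–168.

[4] R. I. Boţ, E. R. Csetnek and P. T. Vuong, *The forward-backward-forward method from continuous and discrete perspective for pseudo-monotone variational inequalities in Hilbert spaces*, European J. Oper. Res. **287** (2020), 49–60.

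[5] R. Connelly, E. D. Demaine and G. Rote, *Straightening polygonal arcs and convexifying polygonal cycles*, Discrete Comput. Geom. **30** (2003), 205–239.

[6] H. Debrunner and P. Flor, *Ein Erweiterungssatz für monotone Mengen*, Arch. Math. **15** (1964), 445–447.

[7] B. de Finetti, *Sulle stratificazioni convesse*, Ann. Mat. Pura Appl. **30** (1949), 173–183.

[8] L. De Pascale and P. Pegon, *The quasi-convex Rockafellar theorem*, arXiv:2610.20542.

[9] W. Fenchel, *Convex Cones, Sets, and Functions*, lecture notes, Princeton University, 1953.

[10] N. Hadjisavvas, *Continuity and maximality properties of pseudomonotone operators*, J. Convex Anal. **10** (2003), no. 2.

[11] P. Hartman and G. Stampacchia, *On some non-linear elliptic differential-functional equations*, Acta Math. **115** (1966), 271–310.

[12] R. John, *The concave nontransitive consumer*, J. Global Optim. **20** (2001), 297–308.

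[13] Y. Kannai, *Approximation of convex preferences*, J. Math. Econom. **1** (1974), 101–106.

[14] S. Karamardian, S. Schaible and J.-P. Crouzeix, *Characterizations of generalized monotone maps*, J. Optim. Theory Appl. **76** (1993), 399–413.

[15] B. Tongnoi, *A modified Tseng's algorithm with extrapolation from the past for pseudo-monotone variational inequalities*, Taiwanese J. Math. **28** (2024), 187–210.

[16] P. Tseng, *A modified forward-backward splitting method for maximal monotone mappings*, SIAM J. Control Optim. **38** (2000), 431–446.
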